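\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\as}{\alpha^\star}
\newcommand{\eps}{\varepsilon}

\title{On the Worst-Case Regret of AdaBound\\ and its Gap to SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaBound clips the learning rates of Adam between two bound functions
$l_t\le u_t$. It is known to have $O(\sqrt T)$ regret under a condition that
forces the cumulative gap $\Delta_T=\sum_{t\le T}\frac{u_t-l_t}{u_t+l_t}$ to be
$O(\log T)$. Its regret for general bound functions was left open by
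\citet{savarese}.

We determine the worst-case regret, up to constant factors, for \emph{every} pair
of bound functions that stay away from zero and infinity, and for all
$\beta_1,\beta_2\in[0,1)$, provided that gradients can be large enough to trigger
the lower clip. For monotone bounds with a common limit the answer is
$\Theta(\sqrt T+\Delta_T)$. Thus $O(\sqrt T)$ regret holds if and only if
$\Delta_T=O(\sqrt T)$. The three leading coefficients of our upper bound are
optimal. For the bound functions used in practice, which have a speed parameter
$\gamma\le1$, the known $O(\gamma^{-1}\sqrt T)$ bound improves to
$\Theta(\sqrt T+\gamma^{-1}\log(\gamma T))$ for $T\ge4/\gamma$.
\end{abstract}

\section{Introduction}

In online convex optimization, an algorithm picks points $x_1,x_2,\dots$ in a
convex set $\F\subseteq\R^d$. After each choice it sees a subgradient $g_t$ of a
convex loss $f_t$ at $x_t$. Its performance is measured by the regret
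\begin{equation}
R_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in\F}\sum_{t=1}^T f_t(x).
\end{equation}
Gradient descent with a scalar learning rate of order $1/\sqrt t$ has
$R_T=O(\sqrt T)$ \citep{zinkevich}. Adaptive methods take steps of the form
\begin{equation}
x_{t+1}=\Pi\,(x_t-\eta_t\odot m_t),
\end{equation}
where $\Pi$ is a projection onto $\F$, $m_t$ is an average of past gradients, and
the vector $\eta_t$ is computed from the same gradients.

This dependence can be harmful. \citet{reddi} showed that Adam \citep{adam} can
have linear regret, because large gradients receive small learning rates.
\citet{heilman} extended this to all values of Adam's two decay parameters.
AdaBound \citep{luo} limits the effect by confining every coordinate of
$\sqrt t\,\eta_t$ to an interval $[l_t,u_t]$. It was introduced with a claim of
$O(\sqrt T)$ regret whenever the interval shrinks monotonically to a point.

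\citet{savarese} refuted the claimed inequality, using bound functions that
depend on the horizon. He also proved an $O(\sqrt T)$ guarantee, for decaying
momentum, under the condition
\begin{equation}\label{eq:M}
\frac{t}{l_t}-\frac{t-1}{u_{t-1}}\le M\qquad\text{for all }t,
\end{equation}
and left open whether the rate holds for general bound functions. To our
knowledge this is still the best regret guarantee for AdaBound.
\citet{alacaoglu} later removed the need for decaying momentum from the analysis
of AMSGrad and related methods, and we use their identity for the same purpose.
Other work considers different settings. \citet{liu} study AdaBound with relaxed
bounds on non-convex problems, and \citet{wangyuan} and \citet{wangjohansson}
study stochastic gradient descent (SGD) with scalar step sizes that lie in a band.

In Section~\ref{sec:lower} we define a quantity $\Phi_T$ from the bound functions
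alone, and prove that AdaBound can be forced to suffer regret $\Omega(\Phi_T)$.
In Section~\ref{sec:upper} we prove the matching guarantee. It needs no
assumption on the bound functions, and it recovers the rate of \citet{savarese}
under \eqref{eq:M}. In Section~\ref{sec:sgd} we compute leading constants for
monotone bounds. This shows that the guarantee is sharp, identifies the monotone
bounds that give $O(\sqrt T)$ regret, and measures what AdaBound loses relative to
momentum SGD.

\section{Notation}

Products $\odot$, quotients, squares and roots of vectors are taken
coordinate-wise, $\nm{\cdot}$ is the Euclidean norm, and $z_+=\max(z,0)$. We
abbreviate the bound functions $\eta_l(t),\eta_u(t)$ of \citet{luo} to $l_t,u_t$.
They always satisfy $0<l_t\le u_t<\infty$, and we set
\[
\delta_t=\frac{u_t-l_t}{u_t+l_t},\qquad \Delta_T=\sum_{t=1}^T\delta_t .
\]
The second term of \eqref{eq:M} is read as $0$ when $t=1$.

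The set $\F$ is closed and convex with Euclidean diameter at most $D$. If its
$\ell_\infty$ diameter is $D_\infty$, one can take $D=\sqrt d\,D_\infty$. We
assume $\nm{g_t}\le G$, so that $\nm{m_t}\le G$ as well.

Momentum parameters satisfy $0\le\beta_{1t}\le\beta_1<1$, and $\beta_2\in[0,1)$.
We write
\[
b=\frac{\beta_1}{1-\beta_1},\qquad b_t=\frac{\beta_{1t}}{1-\beta_{1t}},\qquad
B_T=b_T+\sum_{t=1}^{T-1}|b_t-b_{t+1}| .
\]
We always have $B_T\le2\sum_{t\le T}b_t$. For a non-increasing schedule,
including a constant one, $B_T\le b$.

Finally, $W_T$ is the \emph{worst-case regret} of AdaBound with constant momentum
$\beta_{1t}=\beta_1$. It is the supremum of $R_T$ over $\F\subseteq\R^d$,
$x_1\in\F$ and the losses, with $d,D,G$ and all hyperparameters fixed.

\section{AdaBound's Unavoidable Regret}\label{sec:lower}

\begin{algorithm}[h]
\caption{\textsc{AdaBound} \citep{luo}}\label{alg}
\textbf{Input:} $x_1\in\F$, $\alpha>0$, $\{\beta_{1t}\}$, $\beta_2$, bound functions $l,u$
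\begin{algorithmic}[1]
\State $m_0=v_0=0$
\For{$t=1,2,\dots$}
\State $g_t\in\partial f_t(x_t)$
\State $m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$
\State $\hat\eta_t=\max\big(l_t,\min(\alpha/\sqrt{v_t},u_t)\big)$ and $\eta_t=\hat\eta_t/\sqrt t$
\Comment{$\alpha/0=\infty$}
\State $x_{t+1}=\arg\min_{x\in\F}\nm{\eta_t^{-1/2}\odot(x-x_t+\eta_t\odot m_t)}$
\EndFor
\end{algorithmic}
\end{algorithm}

The existing guarantee for Algorithm~\ref{alg} reads as follows. We state it
only for comparison.

\begin{thm}[\citealp{savarese}, Theorem 3]\label{thm:old}
If $\beta_{11}=\beta_1<\sqrt{\beta_2}$, $u_t\le U$, and \eqref{eq:M} holds, then
\[
R_T\le\frac{D_\infty^2}{2(1-\beta_1)}\Big[2dM(\sqrt T-1)+\sum_{i=1}^d\Big(\eta_{1,i}^{-1}
+\sum_{t=1}^T\beta_{1t}\eta_{t,i}^{-1}\Big)\Big]+(2\sqrt T-1)\frac{UG^2}{1-\beta_1}.
\]
\end{thm}

Its proof measures the distance to the comparator in the algorithm's own metric,
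and pays for every increase of $\eta_{t,i}^{-1}$. One such increase can be of
order $\sqrt t\,\delta_t$. We will see that the true cost of the gap is only of
order $\delta_t$ per round.

To express this, we compare the algorithm with gradient descent using a scalar
learning rate $1/h_t$ of our choice. For $h\in[0,\infty)^T$, with $h_0=0$, define
\begin{equation}
e_t(h_t)=\max\Big\{\Big|1-\frac{h_tl_t}{\sqrt t}\Big|,\Big|1-\frac{h_tu_t}{\sqrt t}\Big|\Big\},\quad
E_T(h)=\sum_{t=1}^Te_t(h_t),\quad
V_T(h)=\sum_{t=1}^T(h_t-h_{t-1})_+ ,
\end{equation}
and
\begin{equation}
\Phi_T=\min_{h\in[0,\infty)^T}\big\{V_T(h)+E_T(h)\big\}.
\end{equation}
This is a linear program. The term $V_T$ is the usual cost of the scalar
schedule, and $E_T$ measures how far AdaBound may deviate from it. The choice
\begin{equation}\label{eq:mid}
\bar h_t=\frac{2\sqrt t}{l_t+u_t}\qquad\text{gives}\qquad e_t(\bar h_t)=\delta_t .
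\end{equation}

\begin{thm}\label{thm:lower}
Let $\beta_1,\beta_2\in[0,1)$, let $0<L\le l_t\le u_t\le U$ for all $t$, and let
$G>\alpha/L$. Then for all $T$ and $d$,
\[
W_T\ge c\,\Phi_T ,
\]
where $c>0$ depends only on $\alpha,\beta_1,\beta_2,L,U,G,D$.
\end{thm}

The bound functions need not be monotone or convergent. Those allowed by
\citet{luo} lie in $[l_1,u_1]$. Those allowed by Theorem~\ref{thm:old} lie in
$[1/M,U]$, since \eqref{eq:M} gives $t/l_t\le Mt$ by induction. Some condition on
$G$ is necessary: if $G\le\alpha/U$, then $\hat\eta_{t,i}=u_t$ always and $l_t$
plays no role.

We begin with an identity that is used for both lower and upper bounds. For
constant momentum it is the summed form of Lemma~1 of \citet{alacaoglu}.

\begin{lem}\label{lem:mom}
Let $x^*\in\F$, $y_t=x_t-x^*$ and $s_t=x_t-x_{t+1}$. Then
\[
\sum_{t=1}^T\ip{g_t}{y_t}=\sum_{t=1}^T\ip{m_t}{y_t}+\sum_{t=1}^{T-1}b_{t+1}\ip{m_t}{s_t}+r_T,
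\qquad |r_T|\le GDB_T .
\]
\end{lem}

\begin{proof}
Substitute $g_t=m_t+b_t(m_t-m_{t-1})$, and use $m_0=0$ and $y_{t+1}=y_t-s_t$. The
remainder is $r_T=b_T\ip{m_T}{y_T}+\sum_{t<T}(b_t-b_{t+1})\ip{m_t}{y_t}$.
\end{proof}

For the rest of this section, $c$ and $C$ denote positive constants that depend
only on the parameters listed in Theorem~\ref{thm:lower}. Our instances have
$\F=[0,D]$ and $f_t(x)=g_tx$, and are placed on the first coordinate axis if
$d>1$. Independent uniform signs $g_t=\pm G$ give
$\mathbb E R_T=\frac D2\,\mathbb E|\sum_tg_t|$, so Khintchine's inequality yields
the standard bound
\begin{equation}\label{eq:sqrt}
W_T\ge GD\sqrt T/4 .
\end{equation}

The next two lemmas isolate two further sources of regret. The first is
irregularity of the upper bound function. Let $\Psi_T$ be the value of $\Phi_T$
when $l$ is replaced by $u$.

\begin{lem}\label{lem:var}
If $u_t\le U$ for all $t$, then $W_T\ge c\,\Psi_T$.
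\end{lem}

\begin{proof}
Let $p_t=u_t/\sqrt t$, so that $\Psi_T$ is the minimum of
$\sum_t(h_t-h_{t-1})_++\sum_t|1-h_tp_t|$. Replacing each $h_t$ by its positive
part increases neither sum, so we may minimize over $\R^T$. With $z_{T+1}=0$,
\[
\Psi_T=\min_{h\in\R^T}\ \max_{z\in[0,1]^T,\ \mu\in[-1,1]^T}\
\sum_{t=1}^T\big[\mu_t+h_t(z_t-z_{t+1}-p_t\mu_t)\big].
\]
By linear programming duality, there are $z,\mu$ in these ranges with
$z_t-z_{t+1}=p_t\mu_t$ for all $t$ and $\sum_t\mu_t=\Psi_T$.

We turn this dual solution into a trajectory. Let $a=\min(G,\alpha/U)$ and
$\eps=\frac14\min\{D^2,(1-\beta_1)aD\}$. With $m_0=0$, define
\[
x_t=\sqrt{D^2/4+2\eps z_t}\in[D/2,D],\qquad
m_t=\frac{x_t-x_{t+1}}{p_t},\qquad
g_t=\frac{m_t-\beta_1m_{t-1}}{1-\beta_1}.
\]
Then $m_t(x_t+x_{t+1})/2=\eps\mu_t$, so $|m_t|\le2\eps/D$ and $|g_t|\le a$. On
these gradients $v_t\le\alpha^2/U^2$, and hence $\eta_t=p_t$. AdaBound started at
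$x_1$ therefore produces exactly these $m_t$ and $x_t$.

We have $m_ts_t\ge0$ and $m_tx_t=\eps\mu_t+m_ts_t/2$. Lemma~\ref{lem:mom} with
$x^*=0$ gives $W_T\ge\eps\Psi_T-bGD$. By \eqref{eq:sqrt},
$(1+4b)W_T\ge\eps\Psi_T$.
\end{proof}

The second source is the gap between the bounds. As in \citet{reddi}, we let
large and small gradients point in different directions. Since the gap may be
tiny and irregular, we balance the two kinds so that their effects on the
iterate cancel, and then average over the timing of the large ones.

\begin{lem}\label{lem:gap}
Suppose $0<L\le l_t\le u_t\le U$ for all $t\ge\tau$, and $G>\alpha/L$. Then for
all $T\ge\tau$, with $C$ independent of $\tau$,
\[
\sum_{t=\tau}^T(u_t-l_t)\le C\Big(W_T+\sum_{t=\tau}^{T-1}|u_{t+1}-u_t|\Big).
\]
\end{lem}

\begin{proof}
Let $a=\alpha/(2U)<G$, and choose an integer $N\ge1$ with
\[
\beta_1^N\le\tfrac14,\qquad (1-\beta_2^N)G^2\ge\alpha^2/L^2,\qquad
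\beta_2^NG^2+a^2\le\alpha^2/U^2 .
\]
Consider a round $t\ge\tau$. If the last $N$ gradients all equal $G$, then
$m_t\ge G/2$ and $\hat\eta_t=l_t$. If they all lie in $[-a,a]$, then
$\hat\eta_t=u_t$. Choose integers $n,n'>N$ such that
\[
\omega:=\frac{(n-N)G}{2U}-\frac{2NG}{L}>0,\qquad n'La>(n+4b)UG,
\]
and let $P=n+n'$.

\emph{One cycle.} A cycle is a block $I$ of $P$ rounds, starting at some
$r\ge\tau$. Its first $n$ gradients equal $G$, and its last $n'$ equal a common
value $z\in[-a,a]$. In the $j$-th round of either part,
$|m_t-g_t|\le2G\beta_1^j$, so $\sum_{t\in I}|m_t-g_t|\le4bG$. For any history
before the cycle, $Z(z)=\sum_{t\in I}\hat\eta_tm_t$ is continuous in $z$, and
\[
Z(-a)\le nUG-n'La+4bUG<0,\qquad Z(a)\ge n'La-4bUG>0 .
\]
We choose $z$ with $Z(z)=0$. Then
\begin{equation}\label{eq:cycle}
\begin{split}
\sum_{t\in I}m_t&=\frac1{u_r}\sum_{t\in I}(u_t-\hat\eta_t)m_t+\frac1{u_r}\sum_{t\in I}(u_r-u_t)m_t\\
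&\ge\sum_{j=1}^Pw_j\,(u_{r+j-1}-l_{r+j-1})-\frac{PG}{L}\sum_{t=r}^{r+P-2}|u_{t+1}-u_t| .
\end{split}
\end{equation}
Here $w_j=-G/L$ in the first $N$ positions of each part, $w_j=G/(2U)$ for
$N<j\le n$, and $w_j=0$ for $j>n+N$. Note that $\sum_jw_j=\omega$.

\emph{The instances.} Let $K=2PUG$ and
$\tau'=\max\{\tau,\lceil(4K/D)^2\rceil\}$. For each shift $i\in\{0,\dots,P-1\}$,
start at $x_1=D/2$, use zero gradients before round $\tau'+i$, and use
consecutive cycles from then on.

Complete cycles contribute zero to $\sum\hat\eta_tm_t$, so this sum is at most
$K$ in absolute value over any interval of rounds. Its terms vanish before
$\tau'$. Summation by parts gives, for $t\le t'$,
\[
\Big|\sum_{j=t}^{t'}\frac{\hat\eta_jm_j}{\sqrt j}\Big|\le\frac{K}{\sqrt{\max(t,\tau')}}\le\frac D4 .
\]
Hence the projection is never active, all iterates lie in $[D/4,3D/4]$, and
$|x_t-x_{T+1}|\le K/\sqrt t$ for $t\le T$. Comparing with the better endpoint
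$x^*$ of $\F$,
\[
W_T\ge(x_{T+1}-x^*)\sum_{t=1}^Tg_t+\sum_{t=1}^Tg_t(x_t-x_{T+1})
\ge\frac D4\Big|\sum_{t=1}^Tg_t\Big|-2KG\sqrt T .
\]
Since $\sum_{t\le T}g_t=\sum_{t\le T}m_t+bm_T$, \eqref{eq:sqrt} shows that
$\sum_{t\le T}m_t\le CW_T$ for every shift.

\emph{Averaging.} Sum \eqref{eq:cycle} over the cycles completed by time $T$. An
unfinished cycle contributes at least $-PG$ to $\sum_{t\le T}m_t$. Now average
over the $P$ shifts. Each $t\in[\tau'+P,T-P]$ lies in a completed cycle for every
shift, and takes each position $j$ exactly once. There are at most
$\tau'-\tau+2P\le C$ other rounds in $[\tau,T]$. Therefore
\[
CW_T\ge\frac\omega P\sum_{t=\tau}^T(u_t-l_t)-\frac{PG}L\sum_{t=\tau}^{T-1}|u_{t+1}-u_t|-C ,
\]
and \eqref{eq:sqrt} absorbs the last constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h\ge0$ attain $\Psi_T$, and put $\xi_t=|1-h_tu_t/\sqrt t|$, so that
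$\Psi_T=V_T(h)+\sum_t\xi_t$. The identity
$1-h_tl_t/\sqrt t=(1-l_t/u_t)+(l_t/u_t)(1-h_tu_t/\sqrt t)$ gives
$e_t(h_t)\le\xi_t+(u_t-l_t)/L$. Thus
\begin{equation}\label{eq:split}
\Phi_T\le\Psi_T+\frac1L\sum_{t=1}^T(u_t-l_t).
\end{equation}
Next, let $k_t=h_t/\sqrt t$ and $k_0=0$. This sequence is non-negative and
$k_t-k_{t-1}\le(h_t-h_{t-1})_+$, so its total variation is at most $2V_T(h)$.
Since $|1/u_t-k_t|\le\xi_t/L$,
\[
\sum_{t<T}|u_{t+1}-u_t|\le U^2\sum_{t<T}\Big|\frac1{u_{t+1}}-\frac1{u_t}\Big|
\le2U^2\Big(V_T(h)+\frac1L\sum_t\xi_t\Big)\le C\Psi_T .
\]
Lemma~\ref{lem:gap} with $\tau=1$ turns \eqref{eq:split} into
$\Phi_T\le C(W_T+\Psi_T)$, and Lemma~\ref{lem:var} completes the proof.
\end{proof}

\section{A Matching Guarantee}\label{sec:upper}

The following is our replacement for Theorem~\ref{thm:old}. The sequence $h$
appears only in the analysis, so it can be optimized freely.

\begin{thm}\label{thm:upper}
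For any bound functions, any momentum schedule $\beta_{1t}\le\beta_1<1$, any
$\beta_2\in[0,1)$ and any $h\in[0,\infty)^T$, AdaBound satisfies
\begin{equation}\label{eq:main}
R_T\le\frac{D^2}2V_T(h)+GD\,E_T(h)
+\frac{1+\beta_1}{2(1-\beta_1)}\,G^2\sum_{t=1}^T\frac{u_t}{\sqrt t}+GDB_T .
\end{equation}
\end{thm}

\begin{proof}
Let $x^*$ be a best point in hindsight, and define $y_t,s_t$ as in
Lemma~\ref{lem:mom}. We track the Euclidean distance $\nm{y_t}$. The algorithm
projects in a different metric, and this projection can increase that distance.
The following lemma shows that the increase is already covered by $e_t$.

\begin{lem}\label{lem:step}
For every $t$ and every $h_t\ge0$, we have $0\le\ip{m_t}{s_t}\le u_tG^2/\sqrt t$ and
\[
\ip{m_t}{y_t}\le\frac{h_t}2\big(\nm{y_t}^2-\nm{y_{t+1}}^2\big)+GD\,e_t(h_t)+\frac{u_tG^2}{2\sqrt t}.
\]
\end{lem}

\begin{proof}
Drop the index $t$ from $m,s,\eta,h$. Write $e=e_t(h)$, $p=u_t/\sqrt t$ and
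$q=s/\eta$. The optimality condition of the projection is
\begin{equation}\label{eq:vi}
\ip{m-q}{x-x_{t+1}}\ge0\qquad\text{for all }x\in\F .
\end{equation}
Taking $x=x_t$ gives
\begin{equation}\label{eq:ms}
\ip ms\ge\ip qs\ge\nm s^2/p .
\end{equation}
Hence $\nm s\le p\nm m$ and $0\le\ip ms\le p\nm m^2$, which is the first claim.

We next show that some $w\in\{q,m\}$ satisfies
\begin{equation}\label{eq:w}
\nm{w-hs}\le e\nm m .
\end{equation}
Every $\eta_i$ lies in $[l_t/\sqrt t,u_t/\sqrt t]$, so
$\nm{q-hs}=\nm{(1-h\eta)\odot q}\le e\nm q$. There are three cases.
\begin{itemize}
\item If $\nm q\le\nm m$, take $w=q$.
\item If $\nm q>\nm m$ and $e\le1$, take $w=m$. By \eqref{eq:ms},
\[
\nm{m-hs}^2\le\nm m^2-\nm q^2+\nm{q-hs}^2\le\nm m^2-(1-e^2)\nm q^2\le e^2\nm m^2 .
\]
\item If $e>1$, then $e=hp-1$ and $hp>2$. Take $w=m$. By \eqref{eq:ms},
\[
\nm{m-hs}^2\le\nm m^2+h(hp-2)\ip ms\le\big(1+hp(hp-2)\big)\nm m^2=e^2\nm m^2 .
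\]
\end{itemize}

Both choices of $w$ also satisfy
\[
\ip m{y_{t+1}}\le\ip w{y_{t+1}}\qquad\text{and}\qquad\ip{m-w/2}s\le pG^2/2 .
\]
For $w=m$ these follow from the first claim. For $w=q$, the former is
\eqref{eq:vi} at $x=x^*$, and the latter follows from
$m_is_i-s_i^2/(2\eta_i)\le\eta_im_i^2/2$. With $\bar y=(y_t+y_{t+1})/2$, we get
\[
\ip m{y_t}\le\ip ms+\ip w{y_{t+1}}=\ip{m-w/2}s+h\ip s{\bar y}+\ip{w-hs}{\bar y}.
\]
It remains to use $2\ip s{\bar y}=\nm{y_t}^2-\nm{y_{t+1}}^2$, \eqref{eq:w} and
$\nm{\bar y}\le D$.
\end{proof}

By convexity, $R_T\le\sum_t\ip{g_t}{y_t}$. Summation by parts gives
\[
\sum_{t=1}^Th_t\big(\nm{y_t}^2-\nm{y_{t+1}}^2\big)\le\sum_{t=1}^T(h_t-h_{t-1})\nm{y_t}^2\le D^2V_T(h).
\]
Inserting both parts of Lemma~\ref{lem:step} into Lemma~\ref{lem:mom} now yields
\eqref{eq:main}, because $b_{t+1}\le b$ and
$\frac12+b=\frac{1+\beta_1}{2(1-\beta_1)}$.
\end{proof}

Together, the two theorems determine the worst-case regret.

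\begin{cor}\label{cor:theta}
Under the assumptions of Theorem~\ref{thm:lower}, $c\,\Phi_T\le W_T\le C\,\Phi_T$
for all $T$ and $d$, where $c,C>0$ depend only on
$\alpha,\beta_1,\beta_2,L,U,G,D$. In particular, $W_T=O(\sqrt T)$ if and only if
$\Phi_T=O(\sqrt T)$.
\end{cor}

\begin{proof}
Theorems~\ref{thm:lower} and~\ref{thm:upper} give
$c\,\Phi_T\le W_T\le C(\Phi_T+\sqrt T)$. Every $h$ has $\max_th_t\le V_T(h)$, so
$E_T(h)\ge T-2U\sqrt T\,V_T(h)$. It follows that $\sqrt T\le(1+2U)\Phi_T$.
\end{proof}

Condition \eqref{eq:M} is a special case, in which the cumulative gap is only
logarithmic.

\begin{prop}\label{prop:old}
If $u_t\le U$ and \eqref{eq:M} holds, then $\Delta_T\le UM(1+\log T)$ and
\[
R_T\le\Big(MD^2+\frac{1+\beta_1}{1-\beta_1}UG^2\Big)\sqrt T+GD\big(UM(1+\log T)+B_T\big).
\]
\end{prop}

\begin{proof}
Take $h_t=\sqrt t/u_t$. Then
$h_t-h_{t-1}\le\frac1{\sqrt t}\big(\frac t{u_t}-\frac{t-1}{u_{t-1}}\big)\le\frac M{\sqrt t}$,
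so $V_T(h)\le2M\sqrt T$. Let $a_t=t/l_t-t/u_t\ge0$. Summing \eqref{eq:M} gives
$\sum_{t\le n}a_t\le Mn$ for every $n$, and summation by parts gives
$\sum_{t\le T}a_t/t\le M(1+\log T)$. Finally,
$\delta_t\le e_t(h_t)=1-l_t/u_t\le Ua_t/t$. Apply Theorem~\ref{thm:upper}.
\end{proof}

Both coefficients of $\sqrt T$ are at most those of Theorem~\ref{thm:old}, and
the momentum need not decay.

We now turn to the bound functions proposed by \citet{luo}:
\begin{equation}\label{eq:default}
l_t=\as\Big(1-\frac1{\gamma t+1}\Big),\qquad u_t=\as\Big(1+\frac1{\gamma t}\Big).
\end{equation}
For $\as=1$ and $\beta_{1t}=\beta_1/t$, Corollary~2 of \citet{savarese} gives
$R_T\le\frac{5(1+\gamma^{-1})}{1-\beta_1}(dD_\infty^2+G^2)\sqrt T$. In fact,
$\gamma^{-1}$ multiplies only a logarithm.

\begin{cor}\label{cor:gamma}
For the bounds \eqref{eq:default} and any non-increasing momentum schedule,
\[
R_T\le\frac{D^2\sqrt T}{2\as}
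+\frac{1+\beta_1}{1-\beta_1}\as G^2\Big(\sqrt T+\frac3{2\gamma}\Big)
+GD\Big(\frac{\log(1+2\gamma T)}\gamma+b\Big).
\]
If $G>2\alpha/\as$, then $W_T=\Theta\big(\sqrt T+\gamma^{-1}\log(\gamma T)\big)$
uniformly over $\gamma\in(0,1]$ and $T\ge4/\gamma$.
\end{cor}

\begin{proof}
Use $\bar h$ from \eqref{eq:mid}. The sum $l_t+u_t$ decreases to $2\as$, so
$V_T(\bar h)=\bar h_T\le\sqrt T/\as$. Also $\delta_t=\varphi(\gamma t)$, where
$\varphi(z)=\frac{2z+1}{2z^2+2z+1}$ is decreasing on $[0,\infty)$. Therefore
\[
E_T(\bar h)\le\frac1\gamma\int_0^{\gamma T}\varphi(z)\,dz
=\frac{\log(1+2\gamma T+2\gamma^2T^2)}{2\gamma}\le\frac{\log(1+2\gamma T)}\gamma .
\]
Since $\sum_tt^{-3/2}<3$, we have $\sum_{t\le T}u_t/\sqrt t\le\as(2\sqrt T+3/\gamma)$.
This proves the upper bound.

For the lower bound, apply Lemma~\ref{lem:gap} with
$\tau=\lceil1/\gamma\rceil\le2/\gamma$, $L=\as/2$ and $U=2\as$. The total
variation of $u$ after $\tau$ is at most $\as$, while
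\[
\sum_{t=\tau}^T(u_t-l_t)\ge\frac{\as}\gamma\log\frac T\tau\ge\frac{\as}{2\gamma}\log(\gamma T).
\]
Combining this with \eqref{eq:sqrt} finishes the proof.
\end{proof}

For small $\gamma$, the average regret is thus small once $T\gg\gamma^{-1}$. The
earlier bound required $T\gg\gamma^{-2}$.

\begin{rmk}
The proof of Theorem~\ref{thm:upper} uses no property of $\hat\eta_t$ other than
$\hat\eta_t\in[l_t,u_t]^d$. All upper bounds in this paper therefore apply to
AMSBound \citep{luo} as well.
\end{rmk}

\section{Leading Constants of AdaBound and SGD}\label{sec:sgd}

We now return to the class of \citet{luo}, in which $l_t$ is non-decreasing,
$u_t$ is non-increasing, and both tend to $\as$. We call such bounds
\emph{monotone}. The case $l_t=u_t=\as$ is SGD with dampened momentum, the form
of SGD that \citet{savarese} found competitive with AdaBound in experiments. Let
\[
\theta=\frac\alpha\as,\qquad
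Q_T(a)=\Big(\frac{D^2}{2\as}+\frac{1+\beta_1}{1-\beta_1}\as a^2\Big)\sqrt T+aD\,\Delta_T .
\]
In this section $T\to\infty$ with everything else fixed.

\begin{thm}\label{thm:sharp}
For monotone bounds and all $\beta_1,\beta_2\in[0,1)$:
\begin{enumerate}
\item[(i)] $W_T\le Q_T(G)+o(\sqrt T)$.
\item[(ii)] $W_T\ge(1-o(1))\,Q_T(\theta\sqrt k)$ for every integer $1\le k\le d$ with $\theta\sqrt k<G$.
\item[(iii)] If $\Delta_T=o(\sqrt T)$, then $W_T=(1+o(1))\,Q_T(G)$.
\end{enumerate}
\end{thm}

\begin{proof}
The sequence $\nu_t=2/(l_t+u_t)$ tends to $1/\as$ and has finite total variation.
For $t\ge2$,
\[
(\bar h_t-\bar h_{t-1})_+\le\nu_t(\sqrt t-\sqrt{t-1})+\sqrt t\,|\nu_t-\nu_{t-1}| .
\]
The last terms sum to $o(\sqrt T)$ by Kronecker's lemma. Since also
$V_T(\bar h)\ge\bar h_T=\nu_T\sqrt T$, we obtain
\begin{equation}\label{eq:V}
V_T(\bar h)=\sqrt T/\as+o(\sqrt T),\qquad V_T(\bar h)-\bar h_T=o(\sqrt T).
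\end{equation}
Theorem~\ref{thm:upper} now gives (i). We prove (ii) and the lower bound in (iii)
together, taking $k=1$ for (iii).

\emph{Reduction to one dimension.} Let $\zeta\in\R^d$ have its first $k$
coordinates equal to $1/\sqrt k$ and the rest zero. Use the feasible set
$\{x\zeta:x\in[0,D]\}$ and linear losses with gradients $g_t\zeta$, where
$g_t\in[-G,G]$. The first $k$ coordinates share one learning rate, and the
momentum of the others is zero. The run is therefore one-dimensional AdaBound on
$[0,D]$, with $\alpha\sqrt k$ in place of $\alpha$.

\emph{The instance.} Fix $\eps\in(0,1/10)$. For (ii) fix $a\in(0,\theta\sqrt k)$,
and for (iii) let $a=G$. If the last $N$ gradients all equal some
$g\in\{G,-a\}$, then $|m_t-g|\le2G\beta_1^N$ and $|v_t-g^2|\le G^2\beta_2^N$. We
can thus choose $N$, and then $t_0$, so that in every such round $t\ge t_0$:
\begin{enumerate}
\item[(a)] $m_t$ has the sign of $g$, and $|m_t|\ge(1-\eps)a$;
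\item[(b)] in case (ii), $\hat\eta_t=l_t$ if $g=G$, and $\hat\eta_t=u_t$ if $g=-a$.
\end{enumerate}
Property (b) uses $\alpha\sqrt k/G<\as<\alpha\sqrt k/a$ and $l_t,u_t\to\as$.
Enlarge $t_0$ so that $(N+1)u_1G/\sqrt{t_0}\le\eps D$.

Let $T_1=\lfloor(1-\eps)T\rfloor$. Define the window
$J_t=[(1-2\eps)D,(1-\eps)D]$ for $t\le T_1$, and $J_t=[\eps D,2\eps D]$ for
$t>T_1$. Start at $x_1=(1-\eps)D$ and use zero gradients before $t_0$. From $t_0$
on, let
\[
g_t=\begin{cases}
G&\text{if }x_t\ge\max J_t,\\
-a&\text{if }x_t\le\min J_t,\\
g_{t-1}&\text{otherwise.}
\end{cases}
\]
The algorithm is deterministic, so this sequence can be fixed in advance.

Each step has length at most $u_1G/\sqrt t$. By (a), an iterate that leaves a
window turns back within $N$ rounds, so it overshoots by at most $\eps D$. In
particular, $x_t\ge(1-3\eps)D$ for $t\le T_1+1$. Under either window,
$x_t\ge(1-\eps)D$ forces $g_t=G$ and $x_t\le\eps D$ forces $g_t=-a$, so the
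projection is never active. After round $T_1+N$, the iterate descends by at least
$l_1(1-\eps)a/\sqrt T$ per round until it reaches the second window. This takes
$O(\sqrt T)$ rounds, so $x_{T+1}\le3\eps D$ for large $T$.

Call a round $t\ge t_0$ \emph{settled} if its last $N$ gradients are equal. Split
$[t_0,T]$ into maximal runs of equal gradients. Apart from the last run and the
one containing $T_1$, every run carries the iterate across a window of width
$\eps D$. The total path length is at most $2u_1G\sqrt T$. There are therefore
$O(\sqrt T)$ runs and $O(\sqrt T)$ unsettled rounds. Since $\delta_t$ and
$1/\sqrt t$ tend to zero, each sums to $o(\sqrt T)$ over the unsettled rounds.

\emph{The regret.} Let $\bar x_t=(x_t+x_{t+1})/2$. As $s_t=\eta_tm_t$,
Lemma~\ref{lem:mom} with $x^*=0$ gives
\[
\sum_{t=1}^Tg_tx_t=
\underbrace{\sum_{t=1}^T\frac{\bar h_t}2(x_t^2-x_{t+1}^2)}_{S_1}
+\underbrace{\Big(\frac12+b\Big)\sum_{t=1}^T\eta_tm_t^2}_{S_2}
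+\underbrace{\sum_{t=1}^T(1-\bar h_t\eta_t)m_t\bar x_t}_{S_3}+O(1).
\]
We have $2S_1=\sum_t(\bar h_t-\bar h_{t-1})x_t^2-\bar h_Tx_{T+1}^2$. By
\eqref{eq:V}, the negative increments of $\bar h$ total $o(\sqrt T)$. Keeping only
the positive increments up to $T_1$,
\[
S_1\ge\Big((1-3\eps)^2\sqrt{1-\eps}-9\eps^2\Big)\frac{D^2\sqrt T}{2\as}-o(\sqrt T).
\]
By (a) and $\sum_{t\le T}l_t/\sqrt t=2\as\sqrt T+o(\sqrt T)$,
\[
S_2\ge(1-\eps)^2\,\frac{1+\beta_1}{1-\beta_1}\as a^2\sqrt T-o(\sqrt T).
\]
The $t$-th term of $S_3$ is at most $GD\delta_t$ in absolute value, so
$S_3=o(\sqrt T)$ in case (iii). In case (ii), (a) and (b) show that
$(1-\bar h_t\eta_t)m_t=\delta_t|m_t|$ in every settled round. Moreover, $\delta_t$
is non-increasing, so $\Delta_{T_1}\ge(1-\eps)\Delta_T-1$. Hence
\[
S_3\ge(1-\eps)^2(1-3\eps)\,aD\,\Delta_T-o(\sqrt T).
\]
In both cases, letting $\eps\to0$ gives $\liminf_TW_T/Q_T(a)\ge1$. This proves
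(iii). For (ii), use $Q_T(a)\ge\frac{a^2}{k\theta^2}Q_T(\theta\sqrt k)$ and let
$a\uparrow\theta\sqrt k$.
\end{proof}

It follows that none of the first three terms of \eqref{eq:main} can be
multiplied by a constant smaller than $1$. For the first and third terms this is
(iii). For the second, apply (ii) with $k=1$, $G$ slightly above $\theta$, and
$\Delta_T/\sqrt T\to\infty$.

If $\theta<G\le\theta\sqrt{d+1}$, we may take $k=\lceil G^2/\theta^2\rceil-1$,
and then (i) and (ii) differ asymptotically by a factor of at most $1+1/k$. With
the usual $\alpha=10^{-3}$ and $\as=0.1$, and with $G=1$ and $d\ge10^4$, this
factor is $1+1/9999$.

Taking $k=1$ settles the question left open by \citet{savarese}.

\begin{cor}\label{cor:mono}
For monotone bounds and $G>\alpha/\as$, we have $W_T=\Theta(\sqrt T+\Delta_T)$.
In particular, if $u_t-l_t=\Theta(t^{-\rho})$ with $\rho>0$, then
\[
W_T=\Theta\big(T^{\max\{1/2,\;1-\rho\}}\big).
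\]
\end{cor}

For $\rho<1/2$, a single fixed pair of bound functions meets all the assumptions
of \citet{luo} and still has worst-case regret of larger order than $\sqrt T$. For
$1/2\le\rho<1$ the regret is $O(\sqrt T)$, although \eqref{eq:M} fails by
Proposition~\ref{prop:old}. For $\rho>1/2$, Theorem~\ref{thm:sharp}(iii) shows
that AdaBound and dampened momentum SGD have the same worst-case regret to first
order, namely
\[
\Big(\frac{D^2}{2\as}+\frac{1+\beta_1}{1-\beta_1}\as G^2\Big)\sqrt T .
\]
This includes the bounds \eqref{eq:default} for every $\gamma>0$.

\section{Discussion}

The worst-case regret of AdaBound is given, up to constants, by a linear program
in its bound functions. For monotone bounds it has the order of the regret of
momentum SGD plus the cumulative gap $\Delta_T$. The clipping interval may
therefore shrink as slowly as $t^{-1/2}$ without affecting the rate, and no
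slower power will do.

Our lower bounds use constant momentum and adversarial loss sequences. The upper
bounds carry over to stochastic convex problems by online-to-batch conversion,
but we do not claim that they are tight for i.i.d.\ losses. For a given ratio
$G/\theta$, the exact coefficient of $\Delta_T$ lies between the values in
Theorem~\ref{thm:sharp}(i) and (ii), and remains to be found.

\end{document}
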